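# Better Gap Estimation Cannot Remove the Burn-in of EXP3++

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much a gap estimator can do for the best-of-both-worlds algorithm EXP3++, run with its standard learning rate and exploration cap, when the gaps are small. Consider an arm with gap $\Delta=o(1/\ln K)$ whose losses have second moment $m$ bounded away from zero. For every exploration rule, including rules that know the gaps, this arm causes regret of order at least $\sqrt{T\ln K/K}$ whenever $K\ln K/\Delta^2\ll T\lesssim K/(\Delta^4\ln K)$. At much larger horizons it causes at least $(\kappa-o(1))m^2/\Delta^2$, where $\kappa\in[2/9,2/3]$ is an explicit functional of Brownian motion.

When the best arm is unique, we prove an upper bound for every estimator with the usual high-probability accuracy. It replaces the additive term $\sum_aK/\Delta(a)^3$ by $\sum_a1/\Delta(a)^2$ plus a term nearly linear in $K/\Delta_{\min}$. For fixed $K$ and i.i.d. losses the two bounds agree to first order as $\Delta_{\min}\to0$, at all horizons from slightly above $\Delta_{\min}^{-2}$ up to $\exp(o(\Delta_{\min}^{-1/2}))$.

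## 1. Introduction

A best-of-both-worlds bandit algorithm has to keep a square-root regret guarantee against an adversary while achieving polylogarithmic regret on stochastic losses (Bubeck & Slivkins, 2012). Two designs are in common use. Tsallis-INF (Zimmert & Seldin, 2021) attains the optimal rates through its regularizer. EXP3++ (Seldin & Slivkins, 2014) adds to exponential weights a small amount of exploration, tuned by estimates of the suboptimality gaps $\Delta(a)$. The attraction of the second design is that the gap estimator can be replaced without touching the adversarial guarantee.

Work on EXP3++ has accordingly concentrated on the estimator. Seldin & Lugosi (2017) used unweighted losses and obtained stochastic regret

$$O\Big(\sum_{a:\Delta(a)>0}\frac{\ln^2T}{\Delta(a)}\Big)+\tilde O\Big(\sum_{a:\Delta(a)>0}\frac{K}{\Delta(a)^3}\Big),$$

where $K$ is the number of arms. They attribute the second term to an initial period of about $K/\Delta(a)^4$ rounds, during which the estimates are not yet guaranteed to be accurate. Rouyer et al. (2022) reduced the leading part of this term to $K/\Delta_{\min}^2$, up to logarithmic factors. Anonymous (n.d.), whose paper is our starting point, proposed an importance-weighted estimator aimed at the stochastically constrained regime, and stated the same initial period and regret bound as Seldin & Lugosi. These are all upper bounds. They leave open whether a better estimator could shorten the initial period or remove its cost.

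We show that no estimator can, even one that is given the true gaps. For small gaps and non-vanishing second moments, the period lasts at least of order $K/(\Delta(a)^4\ln K)$ rounds and costs at least of order $1/\Delta(a)^2$ per arm. For example, take two Bernoulli arms with means $1/2$ and $1/2+T^{-1/4}$. With any gap estimator EXP3++ has regret $\Omega(\sqrt T)$, whereas Tsallis-INF has regret $O(T^{1/4}\ln T)$. For fixed $K$, i.i.d. losses and a unique best arm, we also prove an upper bound with the same leading constant as the lower bound.

The intuition is as follows. While exponential weights supply most of an arm's sampling probability, the arm costs regret proportional to the learning rate in every round. To stop paying, its importance-weighted loss must move far above that of the leader. There the arm is sampled only through capped exploration, so its estimate has large variance and keeps returning to the leader's level. The resulting motion resembles sticky Brownian motion (see Harrison & Lemoine, 1981). The main difficulty is to treat all adaptive exploration rules at once. We do so with a convex test function, whose expectation can only increase, to first order, when exploration is reduced.

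Diffusion limits of bandit algorithms were studied by Fan & Glynn (2021) and Kuang & Wager (2024) at horizons of order $\Delta^{-2}$, whereas our scale is $\Delta^{-4}$. Closest in technique are Zhan et al. (2026), who use a diffusion model to design a Lyapunov function for the importance-weighted gaps of Tsallis-INF, and a recent Markov process limit for that algorithm (arXiv:2612.42828). Dani & Hayes (2006) proved a lower bound specific to EXP3, but against an adaptive adversary.

Section 2 fixes the setting, Section 3 describes the burn-in, Section 4 gives the regret bounds, and Section 5 discusses their scope. The proofs are in the appendices.

## 2. Problem Setting

There are $K\ge2$ arms with losses $\ell_t\in[0,1]^K$. Let $\mathcal F_{t-1}$ contain the history before round $t$ and any side information, and write $\mathbb E_t=\mathbb E[\cdot\mid\mathcal F_{t-1}]$. Given $\mathcal F_{t-1}$, the action $A_t$ is independent of $\ell_t$.

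We work in the *stochastically constrained* regime (Wei & Luo, 2018), which includes i.i.d. losses. There are an arm $a^*$ and constants $\Delta(a)\ge0$ with $\mathbb E_t[\ell_t(a)-\ell_t(a^*)]=\Delta(a)$. The smallest positive gap is $\Delta_{\min}$, and $m_t(a)=\mathbb E_t[\ell_t(a)^2]$. If $N_T(a)$ counts the plays of $a$ in $T$ rounds, the regret is

$$R(T)=\sum_a\Delta(a)\,\mathbb E[N_T(a)].$$

Throughout, $\eta_t=\frac12\sqrt{\frac{\ln K}{tK}}$ for real $t>0$.

> **Algorithm 1: EXP3++** (Seldin & Slivkins, 2014)
>
> Set $L_0(a)=0$. For $t=1,2,\dots$ and all $a$:
>
> 1. $\epsilon_t(a)=\min\{\frac1{2K},\eta_t,\xi_t(a)\}$.
> 2. $p_t(a)=e^{-\eta_tL_{t-1}(a)}/\sum_be^{-\eta_tL_{t-1}(b)}$.
> 3. Draw $A_t$ from $\tilde p_t(a)=\epsilon_t(a)+(1-\sum_b\epsilon_t(b))p_t(a)$.
> 4. $\hat\ell_t(a)=\ell_t(a)\mathbb 1(A_t=a)/\tilde p_t(a)$ and $L_t(a)=L_{t-1}(a)+\hat\ell_t(a)$.

An *exploration rule* is any choice of $\mathcal F_{t-1}$-measurable $\xi_t(a)\in[0,\infty]$. It may depend on the true gaps and on the horizon. For every rule the adversarial regret is at most $4\sqrt{KT\ln K}$ (Seldin & Slivkins, 2014, Theorem 1).

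Limits are taken along sequences of problems. The environment, the rule, $T$ and, unless it is declared fixed, $K$ may all vary. Each suboptimal arm comes with a number $m(a)\in[m_0,1]$, where $m_0>0$ is fixed. Conditions such as $m_t(a)\ge m(a)$ are meant almost surely for all $t$. For i.i.d. losses one takes $m(a)=\mathbb E[\ell_t(a)^2]$.

## 3. The Burn-in Profile

Let $B$ be a standard Brownian motion and define

$$M_s=\max_{0\le r\le s}\big(B(r^{3/2})-r\big),\qquad J(s)=\mathbb E[M_s^2],\qquad G(x)=\frac29\int_0^x\frac{dJ(s)}{s}.$$

The function $G$ is continuous and nondecreasing. Appendix A.2 shows that

$$G(x)\sim\tfrac23\sqrt x\ \text{ as }x\to0,\qquad \kappa:=G(\infty)=\frac29\int_0^\infty\frac{J(s)}{s^2}\,ds\in\Big[\frac29,\frac23\Big].\tag{1}$$

The time scale of a suboptimal arm is

$$T_a=\frac{16\,m(a)^2K}{9\,\Delta(a)^4\ln K},\qquad\text{so that}\qquad \Delta(a)^2\,t\eta_t=\frac{2m(a)}3\sqrt{\frac t{T_a}}.\tag{2}$$

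We track the share of its sampling probability that exceeds the exploration cap,

$$\omega_t(a)=\big(1-\eta_t/\tilde p_t(a)\big)^+.$$

The next proposition says that $G$ limits how quickly this share can decay, and that exploring at the cap attains the limit.

**Proposition 3.1.** *Let $a$ be suboptimal with $\Delta(a)\ln K\to0$. Fix a smooth $\chi:(0,\infty)\to[0,1]$ with compact support, and put*

$$\Sigma(\chi)=\frac{\Delta(a)^2}{2m(a)}\sum_t\chi(t/T_a)\,\eta_t\,\mathbb E[\omega_t(a)].$$

*(i) If $m_t(a)\ge m(a)$, then every exploration rule satisfies $\liminf\Sigma(\chi)\ge\int\chi\,dG$.*

*(ii) If $m_t(a)\le m(a)$ and $\mathbb P\big(\xi_t(a)<\frac{\ln t}{t\Delta(a)^2}\big)\le\frac1t$ for all $t$, then $\limsup\Sigma(\chi)\le\int\chi\,dG$.*

Appendix B contains the proof.

## 4. EXP3++ with Arbitrary and with Reliable Gap Estimation

Define

$$U_T(a)=\frac{m(a)^2}{\Delta(a)^2}\,G(T/T_a).$$

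By (1) and (2),

$$U_T(a)\sim\frac{m(a)}2\sqrt{\frac{T\ln K}K}\ \text{ if }\ \frac T{T_a}\to0,\qquad U_T(a)\sim\frac{\kappa\,m(a)^2}{\Delta(a)^2}\ \text{ if }\ \frac T{T_a}\to\infty.\tag{3}$$

The lower bound holds for each arm separately and needs no further assumption on the other arms.

**Theorem 4.1.** *Suppose that $m_t(a)\ge m(a)$, that $\Delta(a)\ln K\to0$, and that $\Delta(a)^2T/(K\ln K)\to\infty$. Then EXP3++ with any exploration rule satisfies*

$$\Delta(a)\,\mathbb E[N_T(a)]\ge(1-o(1))\,U_T(a).$$

The proof is in Appendix C.

The theorem also shows that the factor $\sqrt{\ln K}$ in the adversarial bound belongs to the algorithm and not only to its analysis. Let one arm have constant loss $1-(K/T)^{1/3}$ and let the others have constant loss $1$. If $T/(K\ln^3K)\to\infty$, every rule has

$$R(T)\ge(1-o(1))\,\frac{K-1}{2K}\sqrt{KT\ln K}.$$

For the upper bound, fix constants $\beta\ge144$ and $C_0$. We call a rule *reliable* if $\xi_t(a)=\beta\ln t/(t\hat\Delta_t(a)^2)$, read as $\infty$ when $\hat\Delta_t(a)=0$, where the nonnegative estimates of every suboptimal arm satisfy

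$$\mathbb P\big(\hat\Delta_t(a)>\Delta(a)\big)\le\frac1t\quad\text{for all }t,\tag{4}$$

$$\mathbb P\Big(\hat\Delta_t(a)<\frac{\Delta(a)}2\Big)\le\frac{C_0\ln t}{t\Delta(a)^2}\quad\text{for }t\ge t_{\min}(a):=\frac{C_0K\ln^2(eK/\Delta(a))}{\Delta(a)^4\ln K}.\tag{5}$$

Guarantees of this form are stated for the stochastic regime by Seldin & Lugosi (2017) and in Proposition 3.1 of Anonymous (n.d.). We rely on neither statement. In the latter, as printed, the implicit exploration parameter is proportional to the current estimate, so an estimate of zero makes the next confidence width infinite. Appendix E supplies an importance-weighted estimator that is reliable throughout the stochastically constrained regime.

**Theorem 4.2.** *Suppose that the best arm is unique and the rule is reliable. Put $\Lambda=\ln(eK/\Delta_{\min})$.*

*(i) For all $T\ge2$, with a constant depending only on $\beta$ and $C_0$,*

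$$R(T)=O\Big(\sum_{a\ne a^*}\frac{\ln^2T}{\Delta(a)}+\sum_{a\ne a^*}\frac1{\Delta(a)^2}+\frac{K\Lambda^2}{\Delta_{\min}}\Big).$$

*(ii) Suppose also that $K$ is fixed, that $m_t(a)\le m(a)$ for $a\neq a^*$, and that*

$$\Delta_{\min}\to0,\qquad\Delta_{\min}^2T/\Lambda^4\to\infty,\qquad\Delta_{\min}\ln^2T\to0.\tag{6}$$

*Then $R(T)\le(1+o(1))\sum_{a\ne a^*}U_T(a)$.*

Together the two theorems identify the best regret that any gap estimator can give.

**Corollary 4.3.** *Let $K$ be fixed and the losses i.i.d., with a unique best arm and $m(a)=\mathbb E[\ell_t(a)^2]\ge m_0$ for $a\ne a^*$. Under (6),*

$$\inf_{\text{exploration rules}}R(T)=(1+o(1))\sum_{a\ne a^*}\frac{m(a)^2}{\Delta(a)^2}\,G(T/T_a),$$

*and every reliable rule attains this value to first order.*

Both statements are proved in Appendix D.

## 5. Discussion

We have shown how far the additive term in the bound of Anonymous (n.d.) can be improved. With a unique best arm it drops from $K/\Delta(a)^3$ to $1/\Delta(a)^2$ per arm, apart from a total of $K\Lambda^2/\Delta_{\min}$, and this holds in the stochastically constrained regime too. In the setting of Corollary 4.3 its exact value after the burn-in is $\kappa\,m(a)^2/\Delta(a)^2$. Knowing the true gaps gives no first-order gain there, so the cost of the initial period is not caused by estimation error.

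Our results concern the standard learning rate, cap and loss estimates of EXP3++, and they show that one of these ingredients has to change if the burn-in is to be avoided. The exact constants are asymptotic. With a large $\beta$, the $\ln^2T$ term can dominate at moderate gaps. We do not have a closed form for $\kappa$, and our upper bound does not cover tied best arms.

## References

Anonymous. Robust best-of-both-worlds gap estimators based on importance-weighted sampling. Submission to the ICML Workshop on Foundations of Reinforcement Learning and Control, n.d.

arXiv:2612.42828. The dynamics of Tsallis-INF in stochastic bandits: Characterizing logarithmic regret via a Markov process limit. Preprint.

Bubeck, S. and Slivkins, A. The best of both worlds: Stochastic and adversarial bandits. In *COLT*, 2012.

Dani, V. and Hayes, T. P. How to beat the adaptive multi-armed bandit. arXiv:cs/0602053, 2006.

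Fan, L. and Glynn, P. W. Diffusion approximations for Thompson sampling. Preprint, 2021.

Harrison, J. M. and Lemoine, A. J. Sticky Brownian motion as the limit of storage processes. *Journal of Applied Probability*, 18, 1981.

Ito, S., Tsuchiya, T., and Honda, J. Nearly optimal best-of-both-worlds algorithms for online learning with feedback graphs. In *NeurIPS*, 2022.

Krishnamurthy, A., Wu, Z. S., and Syrgkanis, V. Semiparametric contextual bandits. In *ICML*, 2018.

Kuang, X. and Wager, S. Weak signal asymptotics for sequentially randomized experiments. *Management Science*, 2024.

Ladyzhenskaya, O. A., Solonnikov, V. A., and Ural'ceva, N. N. *Linear and Quasi-linear Equations of Parabolic Type*. AMS, 1968.

Rouyer, C., van der Hoeven, D., Cesa-Bianchi, N., and Seldin, Y. A near-optimal best-of-both-worlds algorithm for online learning with feedback graphs. In *NeurIPS*, 2022.

Seldin, Y. and Lugosi, G. An improved parametrization and analysis of the EXP3++ algorithm for stochastic and adversarial bandits. In *COLT*, 2017.

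Seldin, Y. and Slivkins, A. One practical algorithm for both stochastic and adversarial bandits. In *ICML*, 2014.

Wei, C.-Y. and Luo, H. More adaptive algorithms for adversarial bandits. In *COLT*, 2018.

Zhan, J., Han, Y., and Zhang, Z. Does 1/2-Tsallis-INF also work well for best-arm identification? arXiv:2608.15365, 2026.

Zimmert, J. and Seldin, Y. Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. *JMLR*, 22, 2021.

## A. Auxiliary Results

### A.1. Parabolic Regularity

We use the following special case, with time reversed, of Ladyzhenskaya et al. (1968, Chapter IV, Theorem 5.2).

**Theorem A.1.** *Let $c_0,c_1,c_2,h$ be smooth functions on $[s_0,S]$, with $c_2>0$ and $h=0$ near $S$. The problem*

$$f_s+c_2(s)f_{yy}+c_1(s)f_y+c_0(s)f=0,\qquad f(s,0)=h(s),\qquad f(S,y)=0$$

*has a smooth solution on $[s_0,S]\times[0,\infty)$ that is bounded together with each of its derivatives.*

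### A.2. Proof of (1)

Let $\bar B_s=\max_{r\le s}B(r^{3/2})$. It has the law of $s^{3/4}|W|$ for a standard normal $W$. Since $\bar B_s-s\le M_s\le\bar B_s$, we have $J(s)\sim s^{3/2}$ at zero. The function $J$ is continuous by dominated convergence. Integration by parts gives

$$G(x)=\frac29\Big(\frac{J(x)}x+\int_0^x\frac{J(s)}{s^2}ds\Big),$$

and hence $G(x)\sim\frac23\sqrt x$.

Put $Y_s=(\bar B_s-s)^+$. Then $M_s=\max_{r\le s}Y_r$, and $Y$ decreases at speed at most one. Therefore

$$Y_s^2\le M_s^2\le Y_s^2+2\int_0^sY_r\,dr.$$

Substituting $s=w^4$ gives

$$\int_0^\infty\frac{\mathbb E[Y_s^2]}{s^2}ds=4\,\mathbb E\int_0^{|W|}w(|W|-w)^2dw=1,$$

$$\int_0^\infty\frac{\mathbb E[Y_s]}{s}ds=4\,\mathbb E\int_0^{|W|}w^2(|W|-w)\,dw=1.$$

By Fubini's theorem, $1\le\int_0^\infty J(s)s^{-2}ds\le3$. Finally, $J(x)/x\le\int_x^\infty J(s)s^{-2}ds\to0$ as $x\to\infty$. ∎

### A.3. One Round of EXP3++

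When an arm $a$ is fixed, we drop it from the notation and write $q_t=\tilde p_t(a)$. Put

$$\pi_t(a)=\frac{p_t(a)}{\tilde p_t(a)}\le2,\qquad r_t=\sum_bp_t(b)\Delta(b).$$

Since $q_t\le p_t+\eta_t$,

$$\omega_t\le\min\{\pi_t,\ p_t/\eta_t\}.\tag{7}$$

Let $\Phi(\eta,L)=-\eta^{-1}\ln\sum_be^{-\eta L(b)}$ and define

$$D_t(a)=L_t(a)-\Phi(\eta_{t+1},L_t)\ge0.$$

Then $p_{t+1}(a)=e^{-\eta_{t+1}D_t(a)}$ and $D_0=2\sqrt{K\ln K}$. The increment $Z_t=D_t-D_{t-1}$ has the usual decomposition

$$Z_t=\hat\ell_t(a)-\langle p_t,\hat\ell_t\rangle+\mathrm{stab}_t+\mathrm{pen}_t,$$

$$\mathrm{stab}_t=\langle p_t,\hat\ell_t\rangle+\frac1{\eta_t}\ln\langle p_t,e^{-\eta_t\hat\ell_t}\rangle,\qquad \mathrm{pen}_t=\Phi(\eta_t,L_t)-\Phi(\eta_{t+1},L_t),$$

where the inner products run over all arms.

We have $0\le\mathrm{stab}_t\le\langle p_t,\hat\ell_t\rangle\le2$. Also $\mathrm{stab}_t\le\frac{\eta_t}2\langle p_t,\hat\ell_t^2\rangle$, so $\mathbb E_t[\mathrm{stab}_t]\le K\eta_t$. The derivative of $-\Phi$ with respect to $1/\eta$ is the entropy $H$ of the exponential weights, which increases with $1/\eta$. Thus

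$$0\le\mathrm{pen}_t\le\frac{H(p_{t+1})}{2t\eta_t}\le2K\eta_t.\tag{8}$$

Consequently,

$$\Delta-r_t\le\mathbb E_t[Z_t]\le\Delta-r_t+3K\eta_t.\tag{9}$$

Sum (9) for $a$ and for $a^*$. Using $D_t(a^*)\ge0$ and $\sum_{s\le t}\eta_s\le2t\eta_t$, we get

$$\mathbb E[D_t]\le t\Delta+10Kt\eta_t,\qquad\sum_{s\le t}\mathbb E[r_s]\le10Kt\eta_t.\tag{10}$$

For $t\ge K\ln K$ we have $\eta_t\le\frac1{2K}$, and so

$$|Z_t-\hat\ell_t(a)|\le2,\qquad\mathbb E_t|Z_t|\le3,\qquad\mathbb E_t[Z_t^2]\le\frac{m_t(a)}{q_t}+8.\tag{11}$$

For a convex, twice continuously differentiable $f$ on $[0,\infty)$, define

$$Q_t(f)=f(D_t)-f(D_{t-1})-f'(D_{t-1})Z_t\ge0.$$

**Lemma A.2.** *Let $t\ge K\ln K$ and $m_t(a)\ge m$. Let $\bar q\ge q_t$ and $\gamma\ge0$ be $\mathcal F_{t-1}$-measurable, with $f''\ge\gamma$ on $[D_{t-1},D_{t-1}+1/\bar q]$. Then*

$$\mathbb E_t[Q_t(f)]\ge\frac{\gamma\,(m-4q_t)^+}{2\bar q}.$$

*Proof.* If $Z_t\ge0$, Taylor's formula gives $Q_t(f)\ge\frac\gamma2Z_t\min\{Z_t,1/\bar q\}$. Put $u=(\ell_t(a)-2q_t)^+\le1$. If $A_t=a$ and $u>0$, then $Z_t\ge u/q_t$ by (11). Hence

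$$Q_t(f)\ge\mathbb 1(A_t=a)\,\frac{\gamma u^2}{2q_t\bar q}.$$

Take expectations and use $u^2\ge\ell_t(a)^2-4q_t$. ∎

### A.4. Windows

In Appendices B and C we use a time scale $n$ satisfying

$$K\eta_n/\Delta\to0.\tag{12}$$

Since $n\eta_n=\ln K/(4K\eta_n)$, this implies $n\eta_n\Delta\to\infty$.

For fixed $0<s_0<S$, the *window* is $I=\{t:\lceil s_0n\rceil<t\le\lceil Sn\rceil\}$. We write $s_t=t/n$ and $t_0=\lceil s_0n\rceil$. Eventually $t\ge K\ln K$ on $I$. Error terms are uniform over $I$ and may depend on $s_0$, $S$, $\chi$ and $m_0$. By (9), (10) and $q_t\le\eta_t+r_t/\Delta$,

$$\sum_{t\in I}\mathbb E\big|\mathbb E_t[Z_t]-\Delta\big|=o(n\Delta),\qquad\sum_{t\in I}\mathbb E[q_t]=o(n).\tag{13}$$

If $\Delta\ln K\to0$ and $n=T_a$, then $\eta_n=3\Delta^2\ln K/(8mK)$. In this case (12) holds, and

$$n\eta_n=\frac{2m}{3\Delta^2},\qquad\Delta\ln(1/\eta_n)\to0.\tag{14}$$

## B. Proof of Proposition 3.1

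Take $n=T_a$ and a window with $\operatorname{supp}\chi\subset(s_0,S)$. Put

$$X_t=\frac{D_t}{n\Delta},\qquad v(s)=\frac34\sqrt s,\qquad h(s)=\frac{4\chi(s)}{9s}.$$

By (14),

$$\frac m{2n\Delta^2\eta_t}=v(s_t),\qquad\Sigma(\chi)=\frac1n\sum_{t\in I}v(s_t)h(s_t)\,\mathbb E[\omega_t].\tag{15}$$

### B.1. The Test Function

Let $\tau_{s,y}$ be the first time $r\ge s$ at which $y+(r-s)-B(r^{3/2})+B(s^{3/2})$ equals zero. With $h(\infty)=0$, define

$$g(s,y)=\mathbb E[h(\tau_{s,y})]\ge0,\qquad V(s,y)=\int_y^\infty(z-y)\,g(s,z)\,dz.$$

Both functions vanish once $s$ is beyond the support of $h$.

Apply Theorem A.1 with $c_2=v$, $c_1=1-2v$ and $c_0=v-1$. The function $e^{-y}f$ is annihilated by $\partial_s+\partial_y+v\partial_y^2$ and has boundary values $h$. Itô's formula therefore identifies it with $g$. So for $s\ge s_0$ every derivative of $g$ is $O(e^{-y})$, and $V$ has bounded derivatives there. Integrating the equation for $g$ twice from infinity gives

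$$V_{yy}=g,\qquad V_s+V_y=-vg,\qquad g(s,0)=h(s).\tag{16}$$

Let $M_{s,r}=\max_{s\le u\le r}\big(B(u^{3/2})-B(s^{3/2})-(u-s)\big)$, so that $\{\tau_{s,z}\le r\}=\{M_{s,r}\ge z\}$. This has two consequences. First,

$$|V_y(s,y)|\le\int_0^\infty g(s,z)\,dz\le\|h\|_\infty S^{3/4},$$

and this bound does not depend on $s_0$. Second, writing $h(\tau)=-\int_s^\infty h'(r)\mathbb 1(\tau\le r)\,dr$, we obtain as $s\to0$

$$V(s,0)=-\frac12\int_s^\infty h'(r)\,\mathbb E[M_{s,r}^2]\,dr\ \longrightarrow\ \frac12\int h\,dJ=\int\chi\,dG.$$

By (10), $\mathbb E[X_{t_0}]\le s_0+o(1)$. Hence

$$\lim_{s_0\to0}\ \limsup\Big|\mathbb E[V(s_{t_0},X_{t_0})]-\int\chi\,dG\Big|=0.\tag{17}$$

### B.2. Telescoping

Write $g_t=g(s_t,X_{t-1})$, and let $Q_t=Q_t(f)$ for the convex function $f(x)=V(s_t,x/(n\Delta))$. With derivatives evaluated at $(s_t,X_{t-1})$,

$$V(s_t,X_t)-V(s_{t-1},X_{t-1})=\frac{V_s}n+\frac{V_yZ_t}{n\Delta}+Q_t+O(n^{-2}).$$

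Take expectations and sum over $I$. The terminal value is zero, so (13) and (16) give

$$\mathbb E[V(s_{t_0},X_{t_0})]=\sum_{t\in I}\mathbb E\Big[\frac{v(s_t)g_t}n-Q_t\Big]+o(1).\tag{18}$$

We also have, uniformly,

$$|g_t-h(s_t)|\,\omega_t=o(1).\tag{19}$$

Indeed, if $p_t<\eta_t^2$, then $\omega_t\le\eta_t$ by (7). Otherwise $X_{t-1}\le2\ln(1/\eta_t)/(n\eta_t\Delta)=o(1)$ by (14), and $g$ is Lipschitz.

### B.3. Lower Bound

Apply Lemma A.2 with $\bar q=\max\{q_t,\eta_t\}$, so that $\eta_t/\bar q=1-\omega_t$. Since $1/(\bar qn\Delta)=o(1)$, we may take $\gamma=(g_t-o(1))^+/(n\Delta)^2$. By (15) and $n\Delta^2\to\infty$,

$$\mathbb E_t[Q_t]\ge\frac{v(s_t)\,g_t\,(1-\omega_t)}n-o(1/n).$$

Substituting into (18) and using (19) and (15) gives $\Sigma(\chi)\ge\mathbb E[V(s_{t_0},X_{t_0})]-o(1)$. Part (i) follows from (17).

### B.4. Upper Bound

On $I$ we have $t\eta_t\Delta^2=O(1)$ and $\ln t\to\infty$. The hypothesis of (ii) therefore implies that eventually

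$$\mathbb P\big(\epsilon_t(a)\ne\eta_t\big)\le1/t\qquad(t\in I).\tag{20}$$

When $\epsilon_t(a)=\eta_t$, we have $q_t\ge\eta_t$ and $|Z_t|\le1/\eta_t+2=o(n\Delta)$. Taylor's formula and (11) give

$$\mathbb E_t[Q_t]\le\frac{(g_t+o(1))(m/q_t+8)}{2n^2\Delta^2}=\frac{v(s_t)\,g_t\,(1-\omega_t)}n+o(1/n).$$

In the remaining rounds $\mathbb E_t[Q_t]\le6\|V_y\|_\infty/(n\Delta)$ by (11). By (20), these rounds contribute $o(1)$ in total. Now (18), (19) and (15) give $\Sigma(\chi)\le\mathbb E[V(s_{t_0},X_{t_0})]+o(1)$, and (17) proves part (ii). ∎

## C. Proof of Theorem 4.1

By passing to subsequences, we may assume that $T/T_a\to x\in[0,\infty]$.

- If $x>0$, take $n=T_a$ and $S<x$.
- If $x=0$, take $n=T$ and $S<1$.

In both cases (12) holds and eventually $I\subset[1,T]$. Fix a smooth $[0,1]$-valued $\chi$ supported in $(s_0,S)$.

### C.1. From the Share to Regret

Apply Lemma A.2 to $f(y)=e^{-\eta_ty}$, with $\bar q=q_t$ and $\gamma=\eta_t^2p_te^{-\eta_t/q_t}$. By (7), $\pi_te^{-\eta_t/q_t}\ge\omega_t^2$. Since $p_{t+1}\ge f(D_t)$, inequality (9) gives

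$$\mathbb E_t[p_{t+1}]\ge p_t-\eta_t(\Delta+3K\eta_t)p_t+\frac{\eta_t^2}2\big(m\omega_t^2-4q_t\big).$$

Multiply by $\chi(s_t)/\eta_t$, take expectations, and sum by parts. Consecutive weights differ by $O(1/(n\eta_n))=o(\Delta)$. Using (12), (13) and $q_t\ge(1-K\eta_t)p_t$, we obtain

$$(1+o(1))\,\Delta\,\mathbb E[N_T(a)]\ge\frac m2\sum_{t\in I}\chi(s_t)\,\eta_t\,\mathbb E[\omega_t^2]-o(n\eta_n).\tag{21}$$

### C.2. Intermediate Shares Are Rare

Fix $\delta\in(0,1/2)$. For a deterministic positive $\theta=o(\eta_n)$, let $F_t=e^{-\theta D_t}\le1$. The event $\omega_t\le1-\delta$ is the same as $q_t\le\eta_t/\delta$. On this event apply Lemma A.2 with $\bar q=\eta_t/\delta$. Together with (9), this eventually gives

$$\mathbb E_t[F_t]\ge F_{t-1}-2\theta\Delta+\frac{m\delta\theta^2}{4e\,\eta_t}F_{t-1}\mathbb 1(\omega_t\le1-\delta).$$

Summing over $I$, with a constant that depends on $\delta$,

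$$\frac1n\sum_{t\in I}\mathbb E\big[F_{t-1}\mathbb 1(\omega_t\le1-\delta)\big]=O\Big(\frac{\eta_n}{n\theta^2}+\frac{\eta_n\Delta}\theta\Big).\tag{22}$$

### C.3. The Case $x>0$

Take $\theta=\eta_n/\ln(1/\eta_n)$. The right side of (22) is $o(1)$ by (14). If $\omega_t\ge\delta$, then $p_t\ge\delta\eta_t$ by (7), so $F_{t-1}=p_t^{\theta/\eta_t}$ is bounded below by a positive constant. Thus the expected number of rounds in $I$ with $\delta\le\omega_t\le1-\delta$ is $o(n)$.

In all other rounds $\omega_t-\omega_t^2\le\delta$. Since $\delta$ is arbitrary, we may replace $\omega_t^2$ by $\omega_t$ in (21). Proposition 3.1(i) and (14) then yield

$$\liminf\frac{\Delta^3\,\mathbb E[N_T(a)]}{m^2}\ge\int\chi\,dG.$$

Let $\chi$ increase to the indicator of $(0,x)$. The right side tends to $G(x)=\lim G(T/T_a)>0$.

### C.4. The Case $x=0$

Take $\theta=\delta/(n\Delta)$. The right side of (22) is $O(n\eta_n\Delta^2)$, which is $o(1)$ by (2). By (10), eventually $\mathbb E[1-F_{t-1}]\le\theta\,\mathbb E[D_{t-1}]\le2\delta$ on $I$. Hence

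$$\frac1n\sum_{t\in I}\mathbb P(\omega_t\le1-\delta)\le2\delta+o(1).$$

Since $\delta$ is arbitrary, we may replace $\omega_t^2$ by $1$ in (21). Letting $\chi$ increase to the indicator of $(0,1)$ gives $\Delta\,\mathbb E[N_T(a)]\ge(1-o(1))\,mT\eta_T$. By (3), this is the claim. ∎

## D. Proofs of Theorem 4.2 and Corollary 4.3

Write $R_0=\sum_{t\le T}\mathbb E[r_t]$. Below, $C$ and $c$ are positive absolute constants. For part (i), take $m(a)=1$.

### D.1. The Cost of Exploration

Before $t_{\min}(a)$ use $\epsilon_t(a)\le\eta_t$, which costs $O(\Lambda/\Delta(a))$ regret. Afterwards (5) gives $\mathbb E[\epsilon_t(a)]\le(4\beta+C_0)\ln t/(t\Delta(a)^2)$. Therefore

$$R(T)\le R_0+O\Big(\sum_{a\ne a^*}\frac{\ln^2T+\Lambda}{\Delta(a)}\Big).\tag{23}$$

### D.2. The Cost of Exponential Weights

We charge the first rounds to the worst-case bound, as Rouyer et al. (2022) do. For the rest we use self-bounding (Zimmert & Seldin, 2021), treating the entropy as in Ito et al. (2022).

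Fix $\varepsilon\in(0,1/4]$ and put $t_1=2\lceil C_\varepsilon K\Lambda^4/(\Delta_{\min}^2\ln K)\rceil$. If $C_\varepsilon$ is large enough, depending only on $\varepsilon$, then every $t\ge t_1/2$ satisfies

$$t\ge3K\ln K,\qquad\ln^2t\le\varepsilon\Delta_{\min}t\eta_t,\qquad K\eta_t\le\varepsilon\Delta_{\min}.\tag{24}$$

For the middle inequality, note that at $t=t_1/2$ we have $\Delta_{\min}t\eta_t\ge\sqrt{C_\varepsilon}\Lambda^2/2$ and $\ln t=O(\Lambda+\ln C_\varepsilon)$, and that $\sqrt t/\ln^2t$ increases for $t\ge e^4$. The last inequality then follows from $K\eta_t=\ln K/(4t\eta_t)$.

Suppose $A_t=b$, and put $p=p_t(b)$. Then $\mathrm{stab}_t=\varphi(\eta_t\hat\ell_t(b))/\eta_t$, where $\varphi(w)=pw+\ln(1-p+pe^{-w})$. This function satisfies $\varphi(0)=\varphi'(0)=0$ and

$$\varphi''(w)\le p\min\{1,(1-p)e^w\}\qquad(w\ge0).$$

So arm $b$ contributes at most $\frac{\eta_t}2m_t(b)\pi_t(b)$ to $\mathbb E_t[\mathrm{stab}_t]$.

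The contribution of $a^*$ is also at most $4\eta_t(1-p)$. For $p<1/2$ this follows from the preceding bound. For $p\ge1/2$ it follows from $w\le4\eta_t$ and $e^{4\eta_t}<4$. Since $1-p_t(a^*)\le r_t/\Delta_{\min}$, for $t>t_1$ we get

$$\mathbb E_t[\mathrm{stab}_t]\le2\varepsilon r_t+\frac{\eta_t}2\sum_{a\ne a^*}m(a)\pi_t(a).$$

With $y=1-p_{t+1}(a^*)$, we have $H(p_{t+1})\le y\ln(eK/y)\le3y\ln t+1/t$ for $t>t_1$. By (8) and (24),

$$\mathrm{pen}_t\le2\varepsilon r_{t+1}+\frac1{2t^2\eta_t},$$

and the last terms sum to at most $1$ over $t>t_1$.

Now sum the increments of $D_t(a^*)$, using $D_T(a^*)-\mathrm{pen}_T=L_T(a^*)-\Phi(\eta_T,L_T)\ge0$. The initial value $D_0$ and the stability and penalty terms with $t\le t_1$ contribute at most $10Kt_1\eta_{t_1}=O_\varepsilon(K\Lambda^2/\Delta_{\min})$. Hence

$$(1-4\varepsilon)R_0\le O_\varepsilon\Big(\frac{K\Lambda^2}{\Delta_{\min}}\Big)+\sum_{a\ne a^*}\frac{m(a)}2\sum_{t_1<t\le T}\eta_t\,\mathbb E[\pi_t(a)].\tag{25}$$

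### D.3. The End of the Burn-in

We claim that for each suboptimal arm and each even $t_2\ge t_1$,

$$\sum_{t_2<t\le T}\eta_t\,\mathbb E[\pi_t]\le\frac C{\Delta^2}\exp\big(-c\Delta^2t_2\eta_{t_2}\big)+\frac{C\varepsilon}K(1+R_0).\tag{26}$$

Fix an integer $k\ge t_1/2$ and set

$$u=\min\Big\{\eta_{4k},\frac{\beta\ln k}{4k\Delta^2}\Big\},\qquad\theta=\min\Big\{\frac{\Delta u}{18},\frac{\eta_{4k}}{\ln k}\Big\},\qquad F_t=e^{-\theta D_t}.$$

By (24), $u\ge1/k$. By (4), $\mathbb P(q_t<u)\le1/k$ for $k<t\le4k$.

When $q_t\ge u$, we use $e^{-z}\le1-z+z^2$ for $z\ge-1$, together with (9) and (11), to get

$$\mathbb E_t[e^{-\theta Z_t}]\le1-\theta(\Delta-r_t)+9\theta^2/u\le1-\theta\Delta/2+\theta r_t.$$

Otherwise we use $e^{-\theta Z_t}\le e^{2\theta}\le1+3\theta$. Since $F_{t-1}\le1$,

$$\mathbb E[F_t]\le(1-\theta\Delta/2)\,\mathbb E[F_{t-1}]+\theta\big(\mathbb E[r_t]+4/k\big).$$

Unrolling from round $k$ gives

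$$\sum_{2k<t\le\min\{4k,T\}}\mathbb E[F_{t-1}]\le2ke^{-\theta\Delta k/2}+\frac2\Delta(R_0+12).$$

If $p_t\ge k^{-2}$, then $F_{t-1}=p_t^{\theta/\eta_t}\ge e^{-2}$. If $p_t<k^{-2}$ and $q_t\ge u$, then $\pi_t\le1/k$. Therefore $\mathbb E[\pi_t]\le2e^2\,\mathbb E[F_{t-1}]+3/k$. Moreover, by $\beta\ge144$ and (24),

$$\frac{\theta\Delta k}2=\min\Big\{\frac{\Delta^2k\eta_k}{72},\frac{\beta\ln k}{144},\frac{\Delta k\eta_k}{4\ln k}\Big\}\ge\min\Big\{\frac{\Delta^2k\eta_k}{72},\ln k\Big\}.$$

Combining these estimates,

$$\sum_{2k<t\le\min\{4k,T\}}\eta_t\,\mathbb E[\pi_t]\le Ck\eta_ke^{-\Delta^2k\eta_k/72}+\frac{C\eta_k}\Delta(1+R_0).$$

Sum over $k=2^{j-1}t_2$ for $j\ge0$. At each step $k\eta_k$ grows by a factor $\sqrt2$ and $\eta_k$ shrinks by the same factor. With the last inequality of (24), this proves (26).

For part (i), insert (26) with $t_2=t_1$ into (25) and take $\varepsilon$ to be a small absolute constant. The terms containing $R_0$ move to the left side, and (23) finishes the proof.

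### D.4. The Exact Constant

Let $U=\sum_{a\ne a^*}U_T(a)$. Since $K$ is fixed, (1) shows that $U$ has order $\min\{\sqrt T,\Delta_{\min}^{-2}\}$. By (6), $(\Lambda^2+\ln^2T)/\Delta_{\min}=o(U)$. Here, when $T\le\Delta_{\min}^{-4}$, we use $\ln T\le4\Lambda$.

By (23), (25) and (26), for any choice of $t_2$ for each arm,

$$(1-C\varepsilon)R(T)\le o(U)+\sum_{a\ne a^*}\Big[\frac{m(a)}2\sum_{t_1<t\le\min\{T,t_2\}}\eta_t\,\mathbb E[\pi_t(a)]+\frac{Ce^{-c\Delta(a)^2t_2\eta_{t_2}}}{\Delta(a)^2}\Big].$$

Pass to a subsequence along which every $\Delta(a)$ converges and $T/T_a\to x_a\in[0,\infty]$. We bound the bracket in three cases.

*The gap has a positive limit.* Take $t_2=t_1$. The bracket is $O(1)=o(U)$.

*The gap tends to zero and $x_a=0$.* Let $t_2\to\infty$. For $t>t_1$ we have $\pi_t\le1/(1-K\eta_{t_1})=1+o(1)$. The bracket is at most $(1+o(1))\,mT\eta_T=(1+o(1))\,U_T(a)$.

*The gap tends to zero and $x_a>0$.* Fix a large $S'$ and a small $\delta>0$. Take $t_2=\max\{t_1,2\lceil S'T_a\rceil\}$ and $y=\min\{x_a,2S'\}$. Choose $\chi$ equal to one on $[\delta,y+\delta]$ and supported in $(0,y+2\delta)$. Rounds $t\le\delta T_a$ contribute $O(\sqrt\delta/\Delta^2)$ by (2). When $\epsilon_t(a)=\eta_t$, we have $\omega_t\ge(1-K\eta_t)\pi_t$. So (20) gives $\mathbb E[\pi_t]\le\mathbb E[\omega_t]+o(1)$ whenever $t/T_a$ lies in the support of $\chi$. Proposition 3.1(ii) applies by (4) and bounds the bracket by

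$$\frac{m^2}{\Delta^2}\Big(G(y+2\delta)+O(\sqrt\delta)+O\big(e^{-cm_0\sqrt{S'}}\big)+o(1)\Big).$$

Letting $\delta\to0$, $S'\to\infty$ and $\varepsilon\to0$ proves part (ii).

For Corollary 4.3, the upper bound is part (ii), and reliable rules exist by Appendix E. For the lower bound, pass to the same subsequence and apply Theorem 4.1 to each arm whose gap tends to zero. The other arms contribute $O(1)=o(U)$ to $U$. ∎

## E. A Reliable Importance-Weighted Estimator

We weight loss differences so that the fluctuating common mean cancels, an idea familiar from semiparametric bandits (Krishnamurthy et al., 2018). For $a\ne b$, put $w_s=\min\{\epsilon_s(a),\epsilon_s(b)\}$ and

$$W_t(a,b)=\sum_{s<t}w_s,\qquad S_t(a,b)=\sum_{s<t}w_s\big(\hat\ell_s(a)-\hat\ell_s(b)\big).$$

Let $\hat\Delta_t(a)$ be the maximum of zero and the numbers

$$\frac{S_t(a,b)-5\ln(Kt)/\lambda}{W_t(a,b)}-2\lambda,$$

taken over $\lambda\in\{1,\frac12,\dots,\frac1t\}$ and over $b\ne a$ with $W_t(a,b)>0$. We show that this estimator is reliable for $\beta=5000$ and a large enough absolute $C_0$.

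Each increment of $S_t$ lies in $[-1,1]$. Its conditional mean is $w_s(\Delta(a)-\Delta(b))$, and its conditional second moment is at most $2w_s$. Since $e^z\le1+z+z^2$ on $[-1,1]$, the process

$$\exp\big(\lambda S_t-\lambda W_t(\Delta(a)-\Delta(b))-2\lambda^2W_t\big)$$

is a supermartingale. Apply Markov's inequality and a union bound over $\lambda$ and over ordered pairs. With probability at least $1-t^{-4}$, all of them satisfy

$$\big|S_t-W_t(\Delta(a)-\Delta(b))\big|\le2\lambda W_t+5\ln(Kt)/\lambda.$$

On this event $\hat\Delta_t(a)\le\Delta(a)$ for every arm, which proves (4).

Let $t\ge t_{\min}(a)$. With probability at least $1-16t^{-3}$, the event holds at every time $s\in[t/2,t]$. For large $C_0$, both caps in Algorithm 1 exceed $\beta\ln t/(t\Delta(a)^2)$ at these times. On the event, $\xi_s(a)$ and $\xi_s(a^*)$ are at least this large as well. Hence $W_t(a,a^*)\ge\beta\ln t/(3\Delta(a)^2)$.

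Take $\lambda=1/\lceil16/\Delta(a)\rceil\in[\Delta(a)/17,\Delta(a)/16]$. Since $t\ge K$,

$$\hat\Delta_t(a)\ge\Delta(a)-4\lambda-\frac{20\ln t}{\lambda W_t(a,a^*)}\ge\Delta(a)\Big(\frac34-\frac{1020}\beta\Big)\ge\frac{\Delta(a)}2.$$

This proves (5). ∎
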